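\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Equilibrium HJB Equations for Time-Inconsistent Deterministic Control: A Local Folk Theorem and Local Existence under a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equilibrium HJB equation of a finite-horizon deterministic time-inconsistent control problem with smooth data, in which the control enters the dynamics linearly and the cost quadratically. We introduce a rank condition, which requires at least three states and two controls, and prove a local folk theorem. If the condition holds along an equilibrium path up to a date before the horizon, then every control that is sufficiently $C^\infty$-close to the equilibrium control is, up to that date, exactly the outcome of a smooth feedback equilibrium. Under hyperbolic discounting, the condition holds on an initial time interval for generic initial states and generic constant-coefficient linear-quadratic problems with $n\ge3$ states and $2\le m\le n$ controls. Uniqueness of classical solutions therefore fails generically in this class. The same construction solves the equation near any terminal point at which the rank condition holds, with no analyticity assumption on the data.
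\end{abstract}

\section{Introduction}

A control problem is time-inconsistent when its criterion changes with the date of evaluation, so that a plan chosen today is abandoned later. Since \cite{strotz}, the usual response has been to treat each date as a separate player and to look for feedback equilibria, which are described by an equilibrium HJB equation. Two questions decide what this theory can say about behavior. Does the equation have a solution? How far does it determine what the decision maker does? For deterministic linear-quadratic (LQ) problems on a finite horizon, \cite{cai} obtained a unique linear equilibrium and left nonlinear feedback open. \cite{pengwei} then stated that the equation has no other classical solution.

In this paper we show that, in several dimensions, the equation can leave behavior locally undetermined. We consider smooth problems on $[0,T]$ with $n$ states and $m$ controls. The control enters the dynamics through a matrix of rank $m$ and the cost quadratically. Our hypothesis is a \emph{rank condition}: three vectors, which measure the disagreement between neighboring players, are linearly independent (Definition \ref{DefRank}). It requires $n\ge3$ and $m\ge2$. There are three results.
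\begin{itemize}
\item[(i)] \emph{A local folk theorem} (Theorem \ref{ThmFolk}). Suppose that the rank condition holds along a smooth equilibrium path on $[0,t_0]$, where $t_0<T$. Then every control in a $C^\infty$-neighborhood of the equilibrium control is exactly the outcome on $[0,t_0]$ of a smooth equilibrium.
\item[(ii)] \emph{The standard models satisfy it generically} (Theorem \ref{ThmLQ}). Let $n\ge3$ and $2\le m\le n$. Let the discount function $\lambda$ be smooth, positive and nonincreasing, with $\lambda,\lambda',\lambda''$ linearly independent.\footnote{This covers the hyperbolic functions $(1+\alpha s)^{-\beta}$ of \cite{lp} and finite mixtures of at least three distinct exponentials. It excludes mixtures of two exponentials.} Then (i) applies, with some $t_0>0$, to the linear equilibrium of a generic constant-coefficient LQ problem from a generic initial state. For hyperbolic discounting and any given $t_0<T$, it applies on a nonempty open set of problems and initial states. In particular, the uniqueness theorem of \cite{pengwei} is not correct; see Remark \ref{RemGap}.
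\item[(iii)] \emph{Existence for smooth data} (Theorem \ref{ThmExist}). If $C^\infty$ data satisfy the rank condition at a terminal point $(T,x_0)$, then the equation has a smooth solution near that point. In the dimensions of (ii), this hypothesis is generic among general time-inconsistent costs. It fails when the running and terminal costs share one discount function.
\end{itemize}

All three follow from one construction. Under the rank condition, the linearized equation has oscillating approximate solutions that live only near a chosen point of space-time. Such a ripple in the feedback law travels and carries the state slightly with it, like the Stokes drift of a water wave. This quadratic effect changes the costs of earlier players, and we use it to cancel the error in the equation. The drift has a fixed sign, so we first solve a relaxed equation with a positive drift that almost vanishes on the prescribed path (Proposition \ref{PropRelaxed}). We then produce that drift by ripples, to any prescribed polynomial accuracy (Proposition \ref{PropWave}). Because the accuracy is arbitrary, the iteration converges in $C^\infty$.

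Several ingredients come from elsewhere. Cancelling an error by the quadratic effect of oscillations is the method of \cite{nash54}, developed for fluids by \cite{dls}. The repeated adjustment of amplitudes is due to \cite{kallen}, and the smoothing between steps to \cite{nash56}. Localized approximate solutions go back to \cite{hormander}. Our profile calculus is of the kind used in nonlinear geometric optics \citep{jmr}. \cite{metivier} showed that smooth solutions of nonlinear analytic Cauchy problems need not be unique.

Most of the theory of equilibrium HJB equations concerns nondegenerate noise; see \cite{yong}, \cite{bkm} and the global well-posedness theorem of \cite{lmw1}. For deterministic problems, \citet[Theorem 5]{el} announce local existence for analytic data, a result they attribute to Ekeland and Nirenberg. Multiplicity is well known on an infinite horizon, where there is no terminal condition \citep{ks,el,karp}. On a finite horizon, the closest work is \cite{lmw2}. They show that continuous equilibria need not exist under degenerate noise, and they develop set-valued solutions. For each smooth non-multiplicative discount function they also construct a particular one-dimensional model, with controlled diffusion, that has two classical solutions. The multiplicity found here is deterministic, occurs for generic LQ data, and fills an open set of outcomes. The uniqueness theorem of \cite{hjz} concerns open-loop equilibria and is not affected.

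Section \ref{SecSetting} formulates the problem. Section \ref{SecHJB} introduces the equation and the rank condition. Section \ref{SecConstruction} contains the construction, and Section \ref{SecMain} deduces the three results. Section \ref{SecConclusion} discusses their limits.

\section{Problem setting}\label{SecSetting}

Smooth means $C^\infty$ up to the boundary. We write $\|\cdot\|_k$ for the $C^k$ norm in all variables and $\nabla$ for the gradient in the state. Functions $w(\tau,t,x)$ are defined for $0\le\tau\le t\le T$, where $\tau$ is the date of evaluation, and
\[
w^\Delta(t,x)=w(t,t,x).
\]
The state $Y\in\R^n$ and the control $u\in\R^m$ satisfy
\[
\dot Y(s)=b(s,Y(s))+B(s)u(s),\qquad Y(t)=x.
\]
The player at time $t$ has the cost
\begin{gather*}
J(t,x;u)=\int_t^TL(t,s,Y(s),u(s))\,ds+g(t,Y(T)),\\
L(\tau,t,x,u)=\langle M(\tau,t)u,u\rangle+2\langle\rho(\tau,t,x),u\rangle+\ell(\tau,t,x).
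\end{gather*}
We use the following assumptions.
\begin{itemize}
\item[(H0)] The data $b,B,M,\rho,\ell,g$ are smooth, and $b,\rho$ are uniformly Lipschitz in $x$.
\item[(H1)] $M$ is symmetric, $M(t,t)$ is positive definite, and $B(t)$ has rank $m$ for all $t$.
\end{itemize}

\begin{definition}[\citealp{el,bkm}]\label{DefEq}
A continuous feedback law $\hat u(t,x)$, Lipschitz in $x$, is an equilibrium if
\[
\liminf_{\epsilon\searrow0}\frac{J(t,x;u^{\epsilon,a})-J(t,x;\hat u)}{\epsilon}\ge0
\qquad\text{for all }t<T,\ x\in\R^n,\ a\in\R^m.
\]
Here $u^{\epsilon,a}$ equals $a$ on $[t,t+\epsilon)$ and follows $\hat u$ afterwards. The outcome of $\hat u$ from $x_0$ is the control $t\mapsto\hat u(t,Y(t))$ along the closed-loop trajectory with $Y(0)=x_0$.
\end{definition}

\section{The equilibrium HJB equation and the rank condition}\label{SecHJB}

\subsection{The equation and verification}

Call $V$ \emph{regular} if it is smooth on $[0,T]\times\R^n$ and $\nabla^2V$ is bounded. Put
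\begin{gather*}
\Gamma(t)=\tfrac12M(t,t)^{-1}B(t)^\top,\qquad u_V=-\Gamma\nabla V-M(t,t)^{-1}\rho^\Delta,\\
f_V=b+Bu_V,\qquad D_V=\partial_t+f_V\cdot\nabla .
\end{gather*}
The field $f_V$ has a global smooth flow. The cost of $u_V$ from $(t,x)$, evaluated at date $\tau$, is the solution $W_V(\tau,t,x)$ of
\begin{equation}\label{W}
D_VW_V+L(\tau,t,x,u_V)=0,\qquad W_V(\tau,T,x)=g(\tau,x).
\end{equation}
Define
\begin{equation}\label{E}
\cE(V)=V_t+\min_{u}\big[\nabla V\cdot(b+Bu)+L(t,t,x,u)\big]-(\partial_\tau W_V)^\Delta=D_V(V-W_V^\Delta).
\end{equation}
The second equality follows from (\ref{W}), because the minimum is attained at $u_V$.

\begin{definition}
A smooth solution of the equilibrium HJB equation is a regular $V$ such that
\begin{equation}\label{HJB}
\cE(V)=0,\qquad V(T,x)=g(T,x).
\end{equation}
\end{definition}

For LQ data this is the equation of \cite{pengwei}, whose error function $R$ is $(\partial_\tau W_V)^\Delta$. By (\ref{E}), it is equivalent to $V=W_V^\Delta$, which is the integral form in their Definition 3. For a smooth solution and $\hat u=u_V$ we have
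\[
J(t,x;u^{\epsilon,a})=\int_t^{t+\epsilon}L(t,s,Y(s),a)\,ds+W_V(t,t+\epsilon,Y(t+\epsilon)).
\]
By (\ref{W}), the derivative at $\epsilon=0$ is $\langle M(t,t)(a-u_V),a-u_V\rangle\ge0$. Hence $u_V$ is an equilibrium. We call its outcome the outcome of $V$.

\subsection{Perturbations and the rank condition}

Let $V$ be regular, but not necessarily a solution. The function $U=W_V-W_V^\Delta+V$ satisfies $U^\Delta=V$ and $D_VU+L(\tau,t,x,u_V)=\cE(V)$. Define the vector field
\[
K(\tau,t,x)=\Gamma^\top\big[B^\top\nabla U(\tau,t,x)+\nabla_uL(\tau,t,x,u_V)\big].
\]
The bracket is the marginal cost, to the player at $\tau$, of the action taken at $t$. The definition of $u_V$ gives $K^\Delta=0$. Thus
\begin{equation}\label{Kexp}
K=(t-\tau)\,c(t,x)+\tfrac12(t-\tau)^2d(t,x)+O((t-\tau)^3),
\end{equation}
where $c=-(\partial_\tau K)^\Delta$ and $d=(\partial_\tau^2K)^\Delta$. Let $\dot c=D_Vc-(c\cdot\nabla)f_V$ be the Lie derivative of $c$ along the flow.

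\begin{definition}\label{DefRank}
$V$ satisfies the rank condition at $(t,x)$ if $c,\dot c,d$ are linearly independent there.
\end{definition}

For functions $w,w'$ of $(\tau,t,x)$, set
\begin{align*}
\cL w&=D_Vw-K\cdot\nabla w^\Delta,\\
\cQ(w,w')&=-2\langle M(t,t)\Gamma\nabla w^\Delta,\Gamma\nabla w'\rangle+\langle M(\tau,t)\Gamma\nabla w^\Delta,\Gamma\nabla w'^\Delta\rangle,\\
\cM(w)&=\cL w+\cQ(w,w).
\end{align*}

\begin{lemma}\label{LemRes}
Let $w$ be smooth, compactly supported in $x$, and zero for $t=T$. If $\cM(w)=E(t,x)+\varepsilon(\tau,t,x)$, then
\[
\|\cE(V+w^\Delta)-\cE(V)-E\|_0\le\|\varepsilon\|_0+T\|\partial_\tau\varepsilon\|_0 .
\]
\end{lemma}

\begin{proof}
Let $V'=V+w^\Delta$, with associated function $U'$. Since $u_{V'}=u_V-\Gamma\nabla w^\Delta$ and $B^\top=2M(t,t)\Gamma$, expansion gives
\[
D_{V'}(U+w)+L(\tau,t,x,u_{V'})=\cE(V)+\cM(w).
\]
Hence $Z=U+w-U'$ satisfies $Z^\Delta=0$ and $D_{V'}Z=F+\varepsilon$, where $F=\cE(V)+E-\cE(V')$ does not depend on $\tau$. As $\partial_\tau Z=0$ for $t=T$, we get $|\partial_\tau Z|\le T\|\partial_\tau\varepsilon\|_0$. The claim follows from $0=D_{V'}(Z^\Delta)=(\partial_\tau Z)^\Delta+F+\varepsilon^\Delta$.
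\end{proof}

\section{Construction of solutions}\label{SecConstruction}

\subsection{Coordinates and function classes}\label{SecClasses}

Assume (H0)--(H1). Fix a smooth solution $V_0$, with flow $X_0(t,x)$ from time $0$ and outcome $\bar u$ from $x_0$. Let $\Upsilon:\R^n\to(-\infty,T]$ be smooth and equal to $-1$ outside a compact set. Define $r$ and the compact set $\Omega\subset[0,T]\times\R^n$ by
\[
r(t,X_0(t,x))=\Upsilon(x)-t,\qquad \Omega=\{r\ge0\}.
\]
Let $\cF$ be the class of smooth functions, possibly depending on $\tau$, that vanish with all their derivatives on $\{r\le0\}$. Throughout this section we also assume:
\begin{itemize}
\item[(H2)] $V_0$ satisfies the rank condition on $\Omega$, and $0<t_0<\Upsilon(x_0)$.
\end{itemize}
We are given a cost perturbation $\theta(\tau,t,x)\in\cF$ and a smooth control $u_*$ on $[0,t_0]$, with trajectory $Y_*$ from $x_0$. In this section, $\cE$, $W_V$ and $K$ refer to the running cost $L+\theta$. Note that $\cE(V_0)\in\cF$. For $v(t,x)\in\cF$ put
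\begin{gather*}
q_*(t)=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\big(u_{V_0}(t,Y_*(t))-u_*(t)\big),\\
\err(v)=\|\cE(V_0+v)\|_0+\max_{t\le t_0}|\nabla v(t,Y_*(t))-q_*(t)|.
\end{gather*}
If $\err(v)=0$, then $V_0+v$ is a smooth solution whose outcome on $[0,t_0]$ is $u_*$.

Let $\Lambda$ be a large parameter, let $h=\Lambda^{-10}$, and fix an integer $p\ge6$. In Sections \ref{SecClasses}--\ref{SecWaves} we perturb a function $V=V_0+v$, $v\in\cF$, under the assumptions
\begin{equation}\label{bg}
\|v\|_{12}\le\eta,\qquad \|v\|_{12+j}\le C_j\Lambda^j\quad(j\ge1),\qquad\|\theta\|_{15}\le\eta .
\end{equation}
All statements are made for large $\Lambda$. Constants, including those in $\asymp$, never depend on $\Lambda$. Apart from the fixed objects and $p$, each constant depends only on finitely many of the $C_j$, on finitely many of the constants in the stated hypotheses, and on bounds for finitely many derivatives of $\theta$ and $u_*$. This is because each proof uses a finite number of operations that is independent of $\Lambda$.

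We use the coordinates $x=X(t,z)$, where $X$ is the flow of $f_V$ with $X(0,z)=x_0+z$. Replace $K$ by $(\nabla X)^{-1}K$ and $\Gamma$ by $\Gamma(\nabla X)^{-\top}$. Then $\cL$ and $\cQ$ keep their form, $D_V=\partial_t$, and $\dot c=\partial_tc$. We fix $\eta>0$ so small that the following hold uniformly under (\ref{bg}):
\begin{itemize}
\item the rank condition holds on a fixed neighborhood of $\Omega$;
\item $-2\le\partial_tr\le-\frac12$;
\item $r\ge r_0$ on $[0,t_2]\times\{|z|\le2\varrho_0\}$, for fixed $r_0,\varrho_0>0$ and $t_0<t_1<t_2$.
\end{itemize}
Near $\Omega$, define $\xi,\xi'$ in the span of $c,\dot c,d$ by
\begin{equation}\label{xi}
(c\cdot\xi,\ \dot c\cdot\xi,\ d\cdot\xi)=(0,0,1),\qquad(c\cdot\xi',\ \dot c\cdot\xi',\ d\cdot\xi')=(0,-3,0).
\end{equation}
Cut them off outside a neighborhood of $\Omega$ and extend them to all real $t$. For this we use the linear extension operator of \cite{seeley}, which is bounded in every $C^j$. By (\ref{Kexp}),
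\[
\kappa:=K\cdot\xi=\tfrac12(t-\tau)^2+O((t-\tau)^3)\quad\text{on }\Omega.
\]
Since $d$ is $\Gamma^\top$ times a bounded vector and $d\cdot\xi=1$, we also have $|\Gamma\xi|\ge1/C$ on $\Omega$.

For a positive weight $\sigma(t,z)$ and a length $\varrho\in\{1/\Lambda,h,h^7\}$, write $F\in\cS_\varrho(\sigma)$ if
\[
|\partial_\tau^i\partial_t^j\nabla^kF|\le C_{ijk}\Lambda^j\varrho^{-k}\sigma\quad\text{on }\Omega\text{ for all }i,j,k.
\]
For functions of time alone, the weight is evaluated at $z=0$. Functions in $\cS_{1/\Lambda}(1)$ are called \emph{slow}. By (\ref{bg}), the chain rule and Gronwall's inequality, the derivatives of order $11+j$ of $X$, of its inverse, and of each $\partial_\tau^iW_V$ are $O(\Lambda^j)$ on compact sets. Hence $X,r,\Gamma,K,\xi,\xi'$ and $\cE(V)$ are slow, and so are their derivatives of order at most $8$.

A weight is \emph{almost decreasing} if $\sigma(s,z)\le C\sigma(t,z)$ for $s\ge t$. A function is \emph{interior} if it is smooth and supported in $\{r\ge\frac14\Lambda^{-1/2}\}$. We use the slow cutoffs $\chi_a=\chi(\Lambda^{1/2}r/a)$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Finally, $\vartheta$ denotes a smooth bump function that is supported in the unit ball and equals $1$ on the ball of radius $3/4$.

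\subsection{A Volterra equation}

We omit the variable $z$ from integrals in time.

\begin{lemma}\label{LemVol}
For interior $\psi(t,z)$ and $G(\tau,t,z)$, there is a unique interior pair $w(\tau,t,z)$, $e(t,z)$ such that
\begin{equation}\label{mean}
\cL w+e\kappa=G,\qquad w^\Delta=\psi .
\end{equation}
The function $e$ is determined by
\begin{equation}\label{first}
\int_t^T\kappa(t,s)e(s)\,ds=\psi(t)+\int_t^T\big[K(t,s)\cdot\nabla\psi(s)+G(t,s)\big]ds .
\end{equation}
It has the form
\begin{gather}
e=F+\int_t^Ta_0(t,s)F(s)\,ds+\cT(\nabla\psi),\qquad F=-\partial_t^3\Big(\psi+\int_t^TG(t,s)\,ds\Big),\label{eformula}\\
\cT Z=-c\cdot\partial_tZ+a_1\cdot Z+\int_t^Ta_2(t,s)\cdot Z(s)\,ds,\label{T}
\end{gather}
where $a_0,a_1,a_2$ and their derivatives of order at most $3$ are slow. If $\sigma$ is almost decreasing and $\Lambda^3\psi,\ \Lambda\nabla\psi,\ \Lambda^2G\in\cS_\varrho(\sigma)$, then $w,e\in\cS_\varrho(\sigma)$.
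\end{lemma}

\begin{proof}
Integration in $t$ shows that (\ref{mean}) is equivalent to (\ref{first}) together with
\[
w(\tau,t)=\int_t^T\big[e(s)\kappa(\tau,s)-K(\tau,s)\cdot\nabla\psi(s)-G(\tau,s)\big]ds .
\]
Both sides of (\ref{first}) vanish near $t=T$, so (\ref{first}) is equivalent to its third derivative in $t$. We have
\begin{align*}
-\partial_t^3\int_t^T\kappa(t,s)e(s)\,ds&=e-\int_t^T\partial_\tau^3\kappa(t,s)\,e(s)\,ds,\\
-\partial_t^3\int_t^TK(t,s)\cdot Z(s)\,ds&=-\partial_t(c\cdot Z)+d\cdot Z-\int_t^T\partial_\tau^3K(t,s)\cdot Z(s)\,ds .
\end{align*}
This gives a Volterra equation of the second kind for $e$. Let $a_0$ be its resolvent kernel. Differentiating the resolvent equation and applying Gronwall's inequality shows that $a_0$ and its derivatives of order at most $8$ are slow. We obtain (\ref{eformula}), and (\ref{T}) after one integration by parts. The last assertion follows from these formulas.
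\end{proof}

We write $e[\psi]$ for the solution with $G=0$. For a function $\phi(z)$, formula (\ref{eformula}) gives
\begin{equation}\label{prod}
e[\phi\psi]=\phi\,e[\psi]+\cT(\psi\nabla\phi).
\end{equation}
Positive values of $e$ are obtained as follows. Let $\gamma\ge1$. Let $\Theta$ be smooth and zero on a half-line that contains $(-\infty,0]$, with $\exp(-\gamma s)\Theta(s)$ nondecreasing. Let $\Psi$ be the function with $\Psi'''=\Theta$ that vanishes on $(-\infty,0]$. Then $0\le\Psi,\Psi',\Psi''\le\Theta/\gamma$ and $\int_t^T\Theta(r)\,ds\le2\Theta(r)/\gamma$. If $\Psi(r)$ is interior, (\ref{eformula}) and (\ref{T}) give
\begin{equation}\label{pos}
e[\Psi(r)]=\Theta(r)\big(|\partial_tr|^3+O(1/\gamma)\big).
\end{equation}
The implied constant does not depend on $\gamma$ or $\Theta$. The same computation applies when $r$ is replaced by $\Upsilon_2(z)-t$ for a fixed smooth function $\Upsilon_2$.

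\subsection{A relaxed equation}

We now solve $\cM(w)+\mu\kappa=E$ approximately, with a positive $\mu$ that is very small near the path $z=0$.

Let $\omega(z)=\omega_0(|z|/h)$, where $\omega_0$ is smooth and nondecreasing, $\omega_0(s)=s^{2p}$ for $s\le\frac12$, and $\omega_0(s)=1$ for $s\ge1$. Then $|z||\nabla\omega|\le C_p\,\omega$. For a constant $\gamma$ to be chosen, let
\[
\Theta(s)=\exp\Big(\gamma s-\frac1{\Lambda^{1/2}s-1/2}\Big)\quad\text{for }s>\tfrac12\Lambda^{-1/2},
\]
and let $\Theta(s)=0$ otherwise. Define the weight $\sigma_0=\Theta(r)+\Lambda^{-p}$, which is nonincreasing in $t$.

With $s'=\Lambda^{1/2}s-\frac12$ we have $|\Theta^{(j)}|\le C\Lambda^{j/2}(1+s'^{-2j})\Theta$. Treating $s'\ge\Lambda^{-1/4}$ and $s'<\Lambda^{-1/4}$ separately, we find that $\Psi^{(i)}(r)\in\cS_{1/\Lambda}(\sigma_0)$ for $0\le i\le3$. In particular,
\[
\sigma_0(t,z)\asymp\sigma_0(t,0)\ \text{ for }|z|\le1/\Lambda .
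\]
Also $\sigma_0\asymp1$ on $\{r\ge\Lambda^{-1/2}\}$. Put
\[
\Omega'=\{r\ge\tfrac12\Lambda^{-1/2}\}\cup\{|z|\le1/\Lambda,\ r(t,0)\ge\tfrac12\Lambda^{-1/2}\}.
\]
Smooth functions supported in $\Omega'$ are interior, and Lemma \ref{LemVol} preserves support in $\Omega'$. We say that a function \emph{vanishes to order $2p$} if its $z$-derivatives of order less than $2p$ are zero at $z=0$.

\begin{lemma}\label{LemPos}
For a suitable $\gamma$, there are $w^\sharp\in\cS_h(\Lambda^3\sigma_0)$ and $e^\sharp\in\cS_h(\sigma_0)$, supported in $\Omega'$, such that
\begin{itemize}
\item[(i)] $\cL w^\sharp+e^\sharp\kappa\in\cS_h(\Lambda^{-6}\sigma_0)$;
\item[(ii)] $\nabla(w^\sharp)^\Delta(t,0)=0$ for $t\le t_0$;
\item[(iii)] $e^\sharp$ vanishes to order $2p$, and $e^\sharp+\Lambda^{-p}\asymp\omega\sigma_0+\Lambda^{-p}$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, the constants that multiply $1/\gamma$ do not depend on $\gamma$.

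\emph{Step 1: a positive function.} Let $e^0=e[\Psi(r)]$ and $\Theta_0(t)=\Theta(r(t,0))$. By (\ref{eformula}), $e^0\in\cS_{1/\Lambda}(\sigma_0)$. By (\ref{pos}), $\Theta(r)/16\le e^0\le9\Theta(r)$ for large $\gamma$. Put $\hat c(t)=c(t,0)/|c(t,0)|^2$, and let $\beta(t)$ solve
\[
\beta(t)+\int_t^T\partial_\tau^2K(t,s,0)\cdot\hat c(s)\,\beta(s)\,ds=\int_t^T\partial_\tau^2\kappa(t,s,0)\,e^0(s,0)\,ds .
\]
Gronwall's inequality gives $\beta=O(\Theta_0/\gamma)$. Integrating the equation twice shows that $\cT(\beta\hat c)=e^0$ at $z=0$. By (\ref{T}), we have $\beta,\beta'\in\cS_{1/\Lambda}(\sigma_0)$ and
\begin{equation}\label{beta}
-\beta'=e^0(t,0)+O(\Theta_0/\gamma)\ge0 .
\end{equation}

\emph{Step 2: adjusting the gradient on the path.} Let $q(t)$ be the product of $\beta\hat c-\nabla\Psi(r)|_{z=0}$ and a fixed cutoff that equals $1$ on $[0,t_0]$ and $0$ for $t\ge t_1$. Every derivative of $\Theta$ is bounded on $[r_0,T]$, uniformly in $\Lambda$. Hence $q$ and its first three derivatives are slow. Set
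\[
\psi^a=\vartheta(z/\varrho_0)\Big(q(t)\cdot z-\int_t^TK(t,s,0)\cdot q(s)\,ds\Big).
\]
Then $e[\psi^a]$ and its gradient are slow, and they are supported in $[0,t_1]\times\{|z|\le\varrho_0\}$. By (\ref{first}), $e[\psi^a]=0$ at $z=0$. So there is $\varrho_1\in(0,\varrho_0)$, independent of $\Lambda$, such that $|e[\psi^a]|\le e^0/2$ for $|z|\le\varrho_1$.

Choose a smooth $\Upsilon_2\le t_2$ that equals $t_2$ for $\varrho_1\le|z|\le\varrho_0$ and is negative for $|z|\le\varrho_1/2$ and for $|z|\ge2\varrho_0$. Apply (\ref{pos}) to $\Upsilon_2(z)-t$, with $\exp(\gamma_2s-1/s)$ in place of $\Theta$ and with $\gamma_2$ large. After multiplication by a large constant, we obtain a function $\psi^b$ that is independent of $\Lambda$, vanishes near $z=0$, and is supported in $[0,t_2]\times\{|z|\le2\varrho_0\}$. It satisfies $e[\psi^b]\ge0$ everywhere, and $e[\psi^b]\ge|e[\psi^a]|$ for $|z|\ge\varrho_1$. Therefore $\psi^c=\Psi(r)+\psi^a+\psi^b$ satisfies
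\begin{gather*}
e[\psi^c]\in\cS_{1/\Lambda}(\sigma_0),\qquad e[\psi^c]\asymp\Theta(r),\qquad e[\psi^c](t,0)=e^0(t,0),\\
\nabla\psi^c(t,0)=\beta\hat c\quad\text{for }t\le t_0 .
\end{gather*}

\emph{Step 3: removing the drift near the path.} Let $\psi^d=\beta(t)\,\hat c(t)\cdot z$ for $|z|\le1/\Lambda$, and let $\psi^\sharp=\psi^c-(1-\omega)\psi^d$. Let $w^\sharp$ be given by Lemma \ref{LemVol} with $\psi=\psi^\sharp$ and $G=0$. Then $w^\sharp\in\cS_h(\Lambda^3\sigma_0)$, and (ii) holds. By (\ref{prod}),
\[
e[\psi^\sharp]=e^\sharp+(1-\omega)\,e[\psi^c-\psi^d],\qquad\text{where }\ e^\sharp:=\omega\,e[\psi^c]+\cT(\psi^d\nabla\omega).
\]
On $|z|\le1/\Lambda$, the function $e[\psi^c-\psi^d]$ belongs to $\cS_{1/\Lambda}(\Lambda^3\sigma_0)$. It is zero at $z=0$ by the choice of $\beta$. Its product with $1-\omega$ therefore lies in $\cS_h(h\Lambda^4\sigma_0)$, which gives (i).

By (\ref{T}), $e^\sharp$ lies in $\cS_h(\sigma_0)$ and vanishes to order $2p$. This gives the upper bound in (iii). The lower bound is clear for $|z|\ge h$. For $|z|\le h$,
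\[
\cT(\psi^d\nabla\omega)=-\beta'\,(\hat c\cdot z)\,\big(c(t,0)\cdot\nabla\omega\big)+O\big((1/\gamma+h)\,\Theta_0\,|z||\nabla\omega|\big).
\]
The first term is nonnegative by (\ref{beta}), because $\nabla\omega$ is a nonnegative multiple of $z$. Moreover $e[\psi^c]=e^0(t,0)+O(h\Lambda\sigma_0)$ on this set. Taking $\gamma$ large compared with $C_p$, we get $e^\sharp\ge\omega(\Theta_0/32-Ch\Lambda\sigma_0)$. Since $\sigma_0\asymp\Theta_0+\Lambda^{-p}$ there, (iii) follows.
\end{proof}

\begin{lemma}\label{LemJet}
Let $G\in\cS_h(\sigma_0)$ be supported in $\Omega'$, and let $q:[0,t_0]\to\R^n$ lie in $\cS_h(1)$. There are $w,e\in\cS_h(\Lambda^3\sigma_0)$, supported in $\Omega'$, such that $\cL w+e\kappa=G$, the function $e$ vanishes to order $2p$, and $\nabla w^\Delta(t,0)=q(t)$ for $t\le t_0$.
\end{lemma}

\begin{proof}
Extend $q$, with the same bounds, so that it vanishes for $t\ge t_1$. We apply Lemma \ref{LemVol} with
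\[
\psi=\vartheta(\Lambda z)\psi_0(t)+\vartheta(z/h)\sum_{i=1}^{2p}\psi_i(t,z),
\]
where $\psi_i$ is a homogeneous polynomial of degree $i$ in $z$. It suffices to make the right side of (\ref{first}) vanish to order $2p$.

Let $K_i$ and $G_i$ be the Taylor terms of degree $i$ at $z=0$. Take $\psi_1=q\cdot z$ and $\psi_0=-\int_t^T(K_0\cdot q+G_0)\,ds$. This removes the term of degree $0$. For $1\le i<2p$ we need
\[
\int_t^TK_0(t,s)\cdot\nabla\psi_{i+1}(s)\,ds=-\psi_i(t)-\int_t^T\Big[G_i(t,s)+\sum_{j=1}^iK_j(t,s)\cdot\nabla\psi_{i+1-j}(s)\Big]ds .
\]
Since $c(t,0)\ne0$, the operator $c(t,0)\cdot\nabla$ maps homogeneous polynomials of degree $i+1$ onto those of degree $i$. Its Moore--Penrose right inverse $I(t)$ is slow. Put $\psi_{i+1}=I(t)\phi(t)$ and differentiate the equation twice in $t$. The result is an equivalent Volterra equation of the second kind for $\phi$.

We claim that the coefficients of $\psi_i$ lie in $\cS_h(\Lambda^2h^{1-i}\sigma_0)$ for $i\ge1$. If this holds up to $i$, the coefficients on the right side above lie in $\cS_h(h^{-i}\sigma_0)$. The two derivatives cost $\Lambda^2$, which proves the claim for $i+1$. Hence $\psi\in\cS_h(\sigma_0)$ and $\nabla\psi\in\cS_h(\Lambda^2\sigma_0)$. Also $\psi$ is supported in $\Omega'$. Lemma \ref{LemVol} gives the estimates.
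\end{proof}

\begin{proposition}\label{PropRelaxed}
Let $0<\delta\le h^{200}$. Let $E(t,z)$ and two curves $\tilde z,\tilde q:[0,t_0]\to\R^n$ lie in $\cS_h(\delta\Lambda^{-6})$, with $E$ supported in $\{r\ge\Lambda^{-1/2}\}$. Then there are an interior $\bar w\in\cS_h(\delta\Lambda^3)$ and a function $\mu(t,z)$ such that
\begin{gather*}
\mu\asymp\delta(\omega\sigma_0+\Lambda^{-p}),\qquad\mu\in\cS_{h^7}(\mu),\\
\cM(\bar w)+\mu\kappa-E\in\cS_h(\Lambda^{-p}),\qquad|\nabla\bar w^\Delta(t,\tilde z(t))-\tilde q(t)|\le C\Lambda^{-p}.
\end{gather*}
\end{proposition}

\begin{proof}
Start with $(\bar w,e)=\delta(w^\sharp,e^\sharp)$, and consider the errors
\[
G=E-\cM(\bar w)-e\kappa,\qquad q=\tilde q-\nabla\bar w^\Delta(t,\tilde z(t)).
\]
By Lemma \ref{LemPos}, $G\in\cS_h(\epsilon\sigma_0)$ and $q\in\cS_h(\epsilon)$ with $\epsilon=\delta\Lambda^{-6}$. Add to $(\bar w,e)$ the pair that Lemma \ref{LemJet} gives for $(G,q)$. This pair lies in $\cS_h(\epsilon\Lambda^3\sigma_0)$. The new errors come only from $\cQ$ and from the difference between $z=0$ and $z=\tilde z(t)$. They obey the same bounds with $\epsilon$ replaced by $\delta h^{-2}\Lambda^6\epsilon\le h\epsilon$. After $p$ repetitions, $\epsilon\le\Lambda^{-p}$.

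Put $\mu=e+\delta\Lambda^{-p}$. The total change in $e$ lies in $\cS_h(\delta\Lambda^{-3}\sigma_0)$ and vanishes to order $2p$, so it is $O(\delta\Lambda^{-3}\omega\sigma_0)$. Lemma \ref{LemPos}(iii) then gives the size of $\mu$. With $s=\min(1,|z|/h)$, Taylor's formula gives
\[
|\partial_t^j\nabla^ke|\le C\delta\sigma_0\Lambda^jh^{-k}s^{(2p-k)_+}\le C\delta\sigma_0\Lambda^jh^{-2k}(s+h)^{2p}\le C\Lambda^jh^{-2k}\mu .
\]
Hence $\mu\in\cS_{h^7}(\mu)$.
\end{proof}

\subsection{Wave packets}\label{SecWaves}

We next produce the term $\mu\kappa$ by oscillations. Each packet has spatial frequency $h^{-15}$, time frequency $h^{-5}$, width $h^7$ and duration about $h^4$.

Choose $\phi\in C_c^\infty((-1,1)^n)$ with $\sum_{a\in\mathbb Z^n}\phi(\cdot-a)^2=1$, and put $\phi_a(z)=\phi(h^{-7}z-a)$. Introduce a fast time $y\in\R/2^n\Lambda\mathbb Z$. Divide this circle into $2^n$ arcs of length $\Lambda$, one for each residue class in $(\mathbb Z/2\mathbb Z)^n$. Let $y_a$ be the signed distance from the midpoint of the arc assigned to the class of $a$. The cells
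\[
\mathcal C_a=\{(z,y):z\in\operatorname{supp}\phi_a,\ |y_a|\le\Lambda/3\}
\]
are pairwise disjoint. On $\mathcal C_a$ put
\[
\xi_a=(\xi+h^2\xi')(t-h^4y_a,\,h^7a),\qquad\Phi=h^{-15}\xi_a\cdot z-h^{-5}t .
\]

A \emph{profile} is a formal sum $w=\sum_lw_l(\tau,t,z,y)\exp(\ii l\Phi)$ over a finite range of integers $l$ that is independent of $\Lambda$. We require that $w_{-l}=\overline{w_l}$ and that $w_l$ is supported in the cells for $l\ne0$. Substituting $y=t/h^4$ turns a profile into a smooth real function. After this substitution, $\xi_a$ is constant during each passage through a cell. So products, restriction to $\tau=t$, and derivatives can all be computed on profiles. On the $l$th coefficient, $\partial_t$ and $\nabla$ act as
\[
\nu_l+\cD\quad\text{and}\quad\nabla_l=\nabla+\ii lh^{-15}\xi_a,\qquad\text{where }\nu_l=-\ii lh^{-5},\quad\cD=\partial_t+h^{-4}\partial_y .
\]
Note that $\cD\xi_a=0$. We denote the average of $w_0$ over $y$ by $\langle w\rangle$.

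For a bounded weight $\sigma$, write $w\in\cS(\sigma)$ if
\[
|\partial_\tau^i\partial_{t,y}^j\nabla^kw_l|\le C_{ijk}\Lambda^jh^{-7k}\sigma
\]
for all $i,j,k$, with the additional factor $\exp(-y_a^2/2)$ on $\mathcal C_a$ when $l\neq0$. We use the same notation for single coefficients. Then
\begin{equation}\label{Qbound}
\cQ:\cS(\sigma)\times\cS(\sigma')\to\cS(h^{-30}\sigma\sigma').
\end{equation}
An operator is $O(\epsilon)$ if it maps each $\cS(\sigma)$ into $\cS(\epsilon\sigma)$. A profile is \emph{negligible} if it satisfies the bounds of $\cS(\Lambda^{-p})$ without the Gaussian factor. Errors caused by cutting off a Gaussian where $|y_a|\ge\Lambda/4$ are negligible, even after multiplication by any fixed power of $\Lambda$.

\begin{lemma}\label{LemLin}
The following hold, where the statements about $\cL$ are modulo negligible profiles.
\begin{itemize}
\item[(a)] If $G\in\cS(\sigma)$ and $G_0=0$, there is $w\in\cS(h^{-7}\sigma)$ with $w_0=0$ and $\cL w-G\in\cS(h^{60}\sigma)$.
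\item[(b)] There is a linear map $\cW$ from real functions $\alpha(t,z)$ to profiles with only the harmonics $l=\pm1$, with the following properties. If $\alpha\in\cS_{h^7}(\sigma)$ and $\alpha'\in\cS_{h^7}(\sigma')$, then
\begin{gather*}
\cW\alpha\in\cS(h^9\sigma),\qquad\cL\cW\alpha\in\cS(h^{60}\sigma),\qquad\cQ(\cW\alpha,\cW\alpha')\in\cS(\Lambda\sigma\sigma'),\\
\langle\cQ(\cW\alpha,\cW\alpha')\rangle-\alpha\alpha'\kappa\in\cS(\Lambda^{-6}\sigma\sigma').
\end{gather*}
\item[(c)] If $G=G_0\in\cS(\sigma)$ and $\langle G\rangle=0$, there is $w=w_0\in\cS(\sigma)$ with $\cL w-G\in\cS(\Lambda^{-7}\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat $l\ge1$ and obtain negative $l$ by conjugation. The operator $\cD/\nu_l$ is $O(h\Lambda)$. Hence
\[
R_l=\sum_{j=0}^{99}(-1)^j\nu_l^{-j-1}\cD^j
\]
is $O(h^5)$ and satisfies $(\nu_l+\cD)R_l=1+O(h^{90})$. For a coefficient $\zeta$ that does not depend on $\tau$, put $P_l\zeta=\zeta-(R_l(K\cdot\nabla_l\zeta))^\Delta$. Since $K^\Delta=0$, the Leibniz rule gives
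\begin{equation}\label{Psum}
P_l\zeta=\zeta-\sum_{1\le i\le j\le99}(-1)^j\binom ji\nu_l^{-j-1}(\partial_t^iK)^\Delta\cdot\cD^{j-i}\nabla_l\zeta .
\end{equation}
By (\ref{Kexp}), $(\partial_tK)^\Delta=c$ and $(\partial_t^2K)^\Delta=2\dot c+d$. By (\ref{xi}), $c\cdot(\xi+h^2\xi')=0$ and $c\cdot\partial_t(\xi+h^2\xi')=3h^2$. Taylor expansion of $\xi_a$ about $(t,z)$ therefore gives, as multiplication operators,
\[
c\cdot\xi_a=-3h^6y_a+O(h^7\Lambda),\qquad(2\dot c+d)\cdot\xi_a=1+O(h^2),\qquad\xi_a=\xi+O(h^2).
\]
In (\ref{Psum}), the part $\nabla$ of $\nabla_l$ contributes $O(h^3)$. Consider the part $\ii lh^{-15}\xi_a$. The terms with $i\ge3$ are $O(h^5\Lambda^3)$. The terms with $i=1$, $j\ge2$, and those with $i=2$, $j\ge4$, are $O(h^2\Lambda^2)$. The remaining terms $(i,j)=(1,1),(2,2),(2,3)$ give
\begin{equation}\label{P}
P_l=1-l^{-2}+3\ii h\big(l^{-3}\partial_y+l^{-1}y_a\big)+O(h^2\Lambda^2).
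\end{equation}
For $l\ge2$, this is a nonzero constant plus $O(h\Lambda)$. For $l=1$, the main part is $3\ii h(\partial_y+y_a)$. Up to a cutoff error, $\partial_y+y_a$ has the right inverse
\[
F\mapsto\vartheta(3y_a/\Lambda)\exp(-y_a^2/2)\int_0^{y_a}\exp(s^2/2)F(s)\,ds,
\]
which is $O(\Lambda)$. In both cases we can use a finite Neumann series with ratio $O(h\Lambda^3)$. It gives a linear operator $I_l=O(h^{-1}\Lambda)$ such that $P_lI_l=1+O(h^{70})$ up to cutoff errors.

(a) Put $\zeta=I_l(R_lG_l)^\Delta\in\cS(h^3\sigma)$ and
\begin{equation}\label{wl}
w_l=R_l(G_l+K\cdot\nabla_l\zeta)+\zeta',\qquad\zeta'=P_l\zeta-(R_lG_l)^\Delta .
\end{equation}
Then $w_l\in\cS(h^{-7}\sigma)$, and $w_l^\Delta=\zeta$ exactly. Hence
\[
(\cL w)_l-G_l=O(h^{90})(G_l+K\cdot\nabla_l\zeta)+(\nu_l+\cD)\zeta',
\]
which has the required size.

(b) Define a slow function $\varsigma>0$ by $2^{2-n}\sqrt\pi\,\varsigma^2\langle M(t,t)\Gamma\xi,\Gamma\xi\rangle=1$. On $\mathcal C_a$ let
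\[
\zeta^\alpha=h^{20}\Lambda^{1/2}\varsigma\,\alpha\,\phi_a\,\vartheta(3y_a/\Lambda)\exp(-y_a^2/2).
\]
Let $P'$ be the $O(h^2\Lambda^2)$ remainder in (\ref{P}) for $l=1$, and put $\zeta=\zeta^\alpha-I_1P'\zeta^\alpha$. Since $\partial_y+y_a$ annihilates the Gaussian, $P_1\zeta\in\cS(h^{70}\sigma)$ up to cutoff errors. Define $(\cW\alpha)_1$ by (\ref{wl}) with $G_1=0$. The bound for $\cL\cW\alpha$ follows as in (a). Moreover
\[
(\cW\alpha)_1^\Delta=\big(1+O(h\Lambda^3)\big)\zeta^\alpha,\qquad(\cW\alpha)_1=-h^{-10}\big(\kappa+O(h\Lambda^3)\big)\zeta^\alpha .
\]
These formulas give the bounds for $\cW\alpha$ and $\cQ(\cW\alpha,\cW\alpha')$. The second term in the definition of $\cQ$ lies in $\cS(h^{10}\Lambda\sigma\sigma')$. Modulo $\cS(h\Lambda^4\sigma\sigma')$, the zero harmonic of the first term is
\[
4h^{-40}\langle M(t,t)\Gamma\xi,\Gamma\xi\rangle\,\kappa\,\zeta^\alpha\zeta^{\alpha'}.
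\]
By $\sum\phi_a^2=1$ and the choice of $\varsigma$, its average over $y$ is $\alpha\alpha'\kappa$, with an exponentially small relative error. Since $h\Lambda^4=\Lambda^{-6}$, this proves (b).

(c) Let $\partial_y^{-1}$ be the primitive with zero average, which is $O(\Lambda)$. Put
\[
w^1=h^4\partial_y^{-1}G,\qquad w^2=h^4K\cdot\nabla\partial_y^{-1}(w^1)^\Delta,\qquad w=w^1+w^2 .
\]
Then $w\in\cS(h\Lambda^2\sigma)$ and $(w^2)^\Delta=0$. So $\cL w-G$ is the derivative of $w$ in $t$ at fixed $y$, which lies in $\cS(h\Lambda^3\sigma)$.
\end{proof}

\begin{proposition}\label{PropWave}
Let $\bar w\in\cS_{h^7}(h^{100})$ be interior. Let $\mu\in\cS_{h^7}(\mu)$ be almost decreasing, with $0<\mu\le Ch^{200}$, and suppose that $\mu\le C\Lambda^{-p}$ where $r\le\frac12\Lambda^{-1/2}$. Then there is an interior function $w'$, whose derivatives of order $j\ge0$ are bounded by $C_jh^{-15j}\sqrt\mu$, such that
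\[
\cM(\bar w+w')=\cM(\bar w)+\mu\kappa+\varepsilon\quad\text{on }\Omega,\qquad|\varepsilon|+|\partial_\tau\varepsilon|\le Ch^{-30}\Lambda^{-p/2}.
\]
\end{proposition}

\begin{proof}
Note that $\mu^{\pm1/2}\in\cS_{h^7}(\mu^{\pm1/2})$. Let $\mathcal Y_j$ be the class of profiles $G$ such that
\[
G_0\in\cS(\Lambda^{-j}\mu),\qquad G-G_0\in\cS(\Lambda^{-j}h^{50}\sqrt\mu).
\]
For each $j\ge6$ we construct a profile
\begin{equation}\label{form}
w=\cW(\sqrt\mu+\alpha)+w^o+w^m,\quad\alpha\in\cS_{h^7}(\Lambda^{-4}\sqrt\mu),\quad w^o\in\cS(h^{43}\sqrt\mu),\quad w^m\in\cS(\Lambda\mu).
\end{equation}
Here $w^o$ has no zero harmonic and $w^m$ has only a zero harmonic. We require that $\mu\kappa+\cM(\bar w)-\cM(\bar w+w)$ is the sum of some $G\in\mathcal Y_j$ and a negligible profile. Every $w$ of the form (\ref{form}) lies in $\cS(\sqrt\mu)$, so $\bar w+w\in\cS(h^{100})$.

\emph{The case $j=6$.} Take $\alpha=0$ and $w^o=0$. Let $Z=\cQ(\cW\sqrt\mu,\cW\sqrt\mu)$, and obtain $w^m$ by applying Lemma \ref{LemLin}(c) to $\langle Z\rangle-Z_0$. By parts (b) and (c) and by (\ref{Qbound}), the zero harmonic of the error lies in $\cS(\Lambda^{-6}\mu)$. The other harmonics lie in $\cS(h^{60}\sqrt\mu)$.

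\emph{From $j$ to $j+1$.} Apply Lemma \ref{LemVol} with $\psi=0$ to get
\[
\cL w^1+e\kappa=\chi_{1/4}\langle G\rangle,\qquad w^1,e\in\cS_{h^7}(\Lambda^{2-j}\mu).
\]
The omitted part $(1-\chi_{1/4})\langle G\rangle$ is negligible. Put
\[
\alpha'=\frac e{2\sqrt\mu}\in\cS_{h^7}(\Lambda^{2-j}\sqrt\mu),\qquad Z=\cQ(\cW\sqrt\mu,\cW\alpha')+\cQ(\cW\alpha',\cW\sqrt\mu).
\]
By Lemma \ref{LemLin}(b), $Z\in\cS(\Lambda^{3-j}\mu)$ and $\langle Z\rangle-e\kappa\in\cS(\Lambda^{-4-j}\mu)$. Obtain $w^2\in\cS(\Lambda^{3-j}\mu)$ by applying part (c) to $(G-Z)_0-\langle G-Z\rangle$. Obtain $w^3\in\cS(\Lambda^{-j}h^{43}\sqrt\mu)$ by applying part (a) to $G-G_0$. The increment
\[
\hat w=\cW\alpha'+w^1+w^2+w^3\in\cS(\Lambda^{-j}\sqrt\mu)
\]
preserves the form (\ref{form}). By construction, $G-\cL\hat w-Z_0\in\mathcal Y_{j+1}$ modulo negligible profiles.

It remains to bound the new quadratic terms other than $Z_0$. Each has one factor from $\hat w$. By (\ref{Qbound}), their nonzero harmonics lie in $\cS(\Lambda^{-j}h^{70}\sqrt\mu)$. Their zero harmonics are of three kinds.
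\begin{itemize}
\item Products of two zero harmonics lie in $\cS(h^{70}\Lambda^{3-j}\mu)$.
\item Products of two oscillating factors, one of which is $w^o$ or $w^3$, lie in $\cS(h^{13}\Lambda^{-j}\mu)$.
\item Products of $\cW\alpha'$ with $\cW\alpha$ or $\cW\alpha'$ lie in $\cS(\Lambda\cdot\Lambda^{-4}\cdot\Lambda^{2-j}\mu)$, by Lemma \ref{LemLin}(b).
\end{itemize}
All these terms belong to $\mathcal Y_{j+1}$, which completes the induction.

Take $j=p$, substitute $y=t/h^4$, and set $w'=\chi_{1/4}w$. Where $r>\frac12\Lambda^{-1/2}$, the error and its $\tau$-derivative are $O(\Lambda^{-p})$. Elsewhere $\sqrt\mu\le C\Lambda^{-p/2}$, and the bound on $\varepsilon$ follows directly from the bounds on $w'$ and its derivatives.
\end{proof}

\subsection{The iteration}

Say that $v\in\cF$ has the property $\mathrm P(N,\Lambda)$ if
\[
\|v\|_{6N}\le\Lambda^N\qquad\text{and}\qquad\err(v)\le\Lambda^{-N}.
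\]

\begin{proposition}\label{PropStep}
Suppose that (H0)--(H2) hold and $\|\theta\|_{15}\le\eta$. For each integer $N\ge12000$ there is a threshold $\Lambda(N)$ with the following property. If $\Lambda\ge\Lambda(N)$, $\|v\|_{12}\le\eta/2$, and $v$ satisfies $\mathrm P(N,\Lambda)$, then there is $v^+\in\cF$ that satisfies both $\mathrm P(N,\Lambda^{1000})$ and $\mathrm P(N+1,\Lambda^{1000})$, and
\[
\|v^+-v\|_j\le\Lambda^{-1}\qquad\text{for }j\le N/1000 .
\]
The threshold depends on $\theta$ and $u_*$ only through bounds for finitely many of their derivatives.
\end{proposition}

\begin{proof}
\emph{Smoothing.} A point of $\Omega$ is within distance $Cr$ of $\{r\le0\}$, where $v$ is flat. Taylor's formula therefore gives
\[
\|v-\chi_3v\|_N\le C\Lambda^{-5N/2}\|v\|_{6N},\qquad\|\chi_3v\|_{6N}\le C\|v\|_{6N}.
\]
Extend $\chi_3v$ by zero to $t>T$. Let $\tilde v$ be its mollification in $(t,x)$ at scale $1/\Lambda$. We use a compactly supported kernel that involves only later times and whose moments of orders $1,\dots,6N$ vanish. Then
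\[
\|\tilde v-v\|_N\le C\Lambda^{-3N/2},\qquad\|\tilde v\|_{12+j}\le C_j\Lambda^j\|\chi_3v\|_{12},\qquad\operatorname{supp}\tilde v\subset\{r>2\Lambda^{-1/2}\}.
\]
So $\tilde v$ satisfies (\ref{bg}), with constants that depend only on $N$ and $j$. By Gronwall's inequality, $\err$ is Lipschitz for the $C^1$ norm on the set $\{\|v\|_{12}\le\eta\}$. Hence $\err(\tilde v)\le C\Lambda^{-N}$.

\emph{Correction.} Use the coordinates of $V=V_0+\tilde v$. Define $E$, $\tilde z$ and $\tilde q$ by
\[
E=-\chi_1\cE(V),\quad X(t,\tilde z(t))=Y_*(t),\quad\tilde q=\nabla X(t,\tilde z)^\top\big(q_*-\nabla_x\tilde v(t,Y_*)\big).
\]
All three are slow, and all three are $O(\Lambda^{-N})$. For $\tilde z$, the latter bound follows from $\dot Y_*=f_V(t,Y_*)+O(\Lambda^{-N})$. The interpolation inequality $\|F\|_j\le C\|F\|_0^{1/2}\|F\|_{2j}^{1/2}$ puts them in $\cS_h(\Lambda^{-N/2})$.

Apply Proposition \ref{PropRelaxed} with $\delta=\Lambda^{6-N/2}$ and $p=3000N$. The resulting $\bar w$ and $\mu$ satisfy the hypotheses of Proposition \ref{PropWave}, which gives $w'$. Set $v^+=\tilde v+(\bar w+w')^\Delta$. The change of coordinates is slow, so
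\[
\|v^+-\tilde v\|_j\le C_j\Lambda^{150j}\sqrt\delta=C_j\Lambda^{150j+3-N/4}.
\]
For $j\le N/1000$ this is at most $C\Lambda^{3-N/10}$, which gives the bound on $v^+-v$. It also gives
\[
\|v^+\|_{6N+6}\le C\Lambda^{900(N+1)}\le\Lambda^{1000N}.
\]

\emph{The new error.} By Lemma \ref{LemRes},
\[
\cE(V_0+v^+)=(1-\chi_1)\cE(V)+O(h^{-30}\Lambda^{-p/2}).
\]
Trajectories that start in $\{r\le2\Lambda^{-1/2}\}$ never meet the support of $\tilde v$. So the first term equals $(1-\chi_1)\cE(V_0)$, which is $O(\Lambda^{-p})$ because $\cE(V_0)\in\cF$. On the curve $\tilde z$ we have $\omega\le\Lambda^{-p}$. Hence $\mu\le C\Lambda^{-p}$ and $|\nabla w'|\le Ch^{-15}\Lambda^{-p/2}$ there. Altogether,
\[
\err(v^+)\le C\Lambda^{300-1500N}\le\Lambda^{-1000(N+1)}
\]
for large $\Lambda$. The statement about the threshold follows from the convention on constants in Section \ref{SecClasses}.
\end{proof}

\begin{theorem}\label{ThmCore}
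Suppose that (H0)--(H2) hold. For every integer $k\ge0$ and every $\eta'>0$, there are an integer $k'$ and $\epsilon>0$ with the following property. If $\theta\in\cF$ and $u_*\in C^\infty([0,t_0];\R^m)$ satisfy
\[
\|\theta\|_{k'}+\|u_*-\bar u\|_{k'}<\epsilon,
\]
then the problem with running cost $L+\theta$ has a smooth solution $V$ whose outcome from $x_0$ equals $u_*$ on $[0,t_0]$. Moreover $V-V_0\in\cF$ and $\|V-V_0\|_k<\eta'$.
\end{theorem}

\begin{proof}
Let $N_0=1000\max(k,12)$. Choose $k'\ge15$ so that one threshold $\Lambda(N_0)$ works for all data with $\|\theta\|_{k'}+\|u_*-\bar u\|_{k'}\le\eta$. Choose $\Lambda_0\ge\Lambda(N_0)$ such that the sequence $\Lambda_{i+1}=\Lambda_i^{1000}$ satisfies $\sum_i\Lambda_i^{-1}<\min(\eta/2,\eta')$. Since $\err(0)\le C\epsilon$, the function $v_0=0$ satisfies $\mathrm P(N_0,\Lambda_0)$ when $\epsilon\le\eta$ is small enough.

Given $v_i$ with $\mathrm P(N_i,\Lambda_i)$ and $\Lambda_i\ge\Lambda(N_i)$, let $v_{i+1}=v_i^+$. Put $N_{i+1}=N_i+1$ if $\Lambda_{i+1}\ge\Lambda(N_i+1)$, and $N_{i+1}=N_i$ otherwise. The bound $\|v_i\|_{12}\le\eta/2$ persists by summation. For the given $\theta$ and $u_*$, every threshold is finite, so $N_i\to\infty$. Hence $v_i$ converges in every $C^j$. The limit $v\in\cF$ satisfies $\err(v)=0$ and $\|v\|_k<\eta'$. Take $V=V_0+v$.
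\end{proof}

\section{The folk theorem, non-uniqueness and existence}\label{SecMain}

\subsection{The local folk theorem}

\begin{theorem}\label{ThmFolk}
Suppose that (H0)--(H1) hold. Let $V_0$ be a smooth solution of (\ref{HJB}), with trajectory $\bar Y$ and outcome $\bar u$ from $x_0$. Let $0<t_0<T$, and assume the rank condition on the arc $\{(t,\bar Y(t)):0\le t\le t_0\}$. Let $\mathcal O$ be a neighborhood of this arc in $[0,T]\times\R^n$, let $k\ge0$ be an integer, and let $\eta'>0$.

Then there are $k'$ and $\epsilon>0$ such that every smooth $u_*:[0,t_0]\to\R^m$ with $\|u_*-\bar u\|_{k'}<\epsilon$ is the outcome from $x_0$, on $[0,t_0]$, of a smooth solution $V$ of (\ref{HJB}). The solution can be chosen with $V=V_0$ outside $\mathcal O$ and $\|V-V_0\|_k<\eta'$.
\end{theorem}

\begin{proof}
Choose $\Upsilon$ equal to $-1$ outside a small ball about $x_0$, with maximum $\Upsilon(x_0)$ slightly larger than $t_0$. Then $\Omega\subset\mathcal O$ and (H2) holds. Apply Theorem \ref{ThmCore} with $\theta=0$.
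\end{proof}

\subsection{Discounted LQ problems}

Let $\lambda\in C^\infty([0,T])$ be positive and nonincreasing, with $\lambda(0)=1$. Consider the system $\dot Y=AY+Bu$ with the cost
\[
J(t,x;u)=\int_t^T\lambda(s-t)\big(\langle QY,Y\rangle+\langle M_0u,u\rangle\big)ds+\lambda(T-t)\langle Q_TY(T),Y(T)\rangle .
\]
Let $\mathcal P$ be the open convex set of constant matrices $(A,B,Q,M_0,Q_T)$ in which $Q,M_0,Q_T$ are symmetric and positive definite. Each such problem has a unique solution of the form $V_0=\langle P(t)x,x\rangle$, which gives the linear equilibrium; compare \cite{cai}. We recall the argument in the proof, because we also need the dependence of $P$ on the matrices.

\begin{theorem}\label{ThmLQ}
Let $n\ge3$ and $2\le m\le n$. Suppose that $\lambda,\lambda',\lambda''$ are linearly independent on $[0,T]$.
\begin{itemize}
\item[(i)] There is an open dense subset of $\mathcal P$, of full measure, on which the following holds. For every $x_0$ outside a proper algebraic subset of $\R^n$, Theorem \ref{ThmFolk} applies to the quadratic solution with some $t_0>0$. In particular, (\ref{HJB}) has a continuum of smooth solutions with pairwise different outcomes from $x_0$.
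\item[(ii)] Let $\lambda(s)=(1+\alpha s)^{-\beta}$ with $\alpha,\beta>0$. For every $t_0\in(0,T)$, Theorem \ref{ThmFolk} applies with this $t_0$ on a nonempty open set of matrices and initial states in $\mathcal P\times\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The quadratic solution.} For now, allow $Q,Q_T\ge0$ and $B$ of any rank. Put $S=BM_0^{-1}B^\top$, and let $\mathbb E(s,t)$ be the fundamental matrix of $A-SP$. For a scalar function $\varphi$, set
\[
\Pi_\varphi(t)=\int_t^T\varphi(s-t)\,\mathbb E(s,t)^\top(Q+PSP)(s)\,\mathbb E(s,t)\,ds+\varphi(T-t)\,\mathbb E(T,t)^\top Q_T\,\mathbb E(T,t).
\]
The function $\langle Px,x\rangle$, with $P$ symmetric, solves (\ref{HJB}) exactly when $P=\Pi_\lambda$. On bounded sets, a change $\delta P$ in $P$ changes $\Pi_\lambda(t)$ by at most $C\int_t^T|\delta P|\,ds$. This gives uniqueness, and existence for as long as $P$ stays bounded. Differentiation gives
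\[
-\dot P=A^\top P+PA+Q-PSP+\Pi_{\lambda'}\le A^\top P+PA+Q .
\]
Since also $P\ge0$, the solution stays bounded. It therefore exists on $[0,T]$, and it is smooth.

The map from $P\in C([0,T])$ and the matrices to $\Pi_\lambda$ is real analytic. Its derivative in $P$ is a Volterra operator, so the identity minus this derivative is invertible. By the implicit function theorem, $P$ depends analytically on the matrices, also at semidefinite $Q$ and $Q_T$.

\emph{The three vectors.} Here $K=\frac12S\nabla\big(W_{V_0}-\lambda(t-\tau)V_0\big)$. With $\lambda_j=\lambda^{(j)}-\lambda^{(j)}(0)\lambda$, this gives
\begin{equation}\label{cd}
c=S\,\Pi_{\lambda_1}(t)x,\qquad d=S\,\Pi_{\lambda_2}(t)x .
\end{equation}
The Gram determinant of $c,\dot c,d$ at $(0,x)$ is thus analytic in the matrices and polynomial in $x$. We show that it is not identically zero.

The functions $\lambda_1,\lambda_2$ are linearly independent. Hence so are their transforms $\hat\lambda_j(a)=\int_0^T\lambda_j(s)\exp(2as)\,ds$. Choose real $a_1,a_2$ with
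\begin{equation}\label{det}
\hat\lambda_1(a_1)\ne0,\qquad\det\big(\hat\lambda_j(a_i)\big)_{i,j=1,2}\ne0 .
\end{equation}
Take the system
\[
\dot Y_1=a_1Y_1+\epsilon u_1,\qquad\dot Y_2=a_2Y_2+\epsilon u_2,\qquad\dot Y_3=Y_1,\qquad\dot Y_i=0\quad(i>3),
\]
with $M_0=I$, $Q_T=0$, $\langle Qx,x\rangle=x_1^2+x_2^2$ and $x_0=(1,1,0,\dots,0)$. Only the first two components of $c$ and $d$ can be nonzero. At $(0,x_0)$, as $\epsilon\to0$, these components satisfy
\[
\epsilon^{-2}c_i\to\hat\lambda_1(a_i),\qquad\epsilon^{-2}d_i\to\hat\lambda_2(a_i).
\]
The third component of $\dot c$ is $-c_1$. By (\ref{det}), the rank condition holds for small $\epsilon\ne0$. By continuity, it holds at nearby points of $\mathcal P$.

Now take the set of points of $\mathcal P$ at which $B$ has rank $m$ and the Gram determinant is a nonzero polynomial in $x$. It is open, and by analyticity it is dense and has full measure. The rank condition at $(0,x_0)$ persists on a short arc. This proves (i).

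For (ii), direct computation gives
\[
\lambda_1(s)>0\quad(s>0),\qquad\frac{\lambda_2(s)}{\lambda_1(s)}=-\alpha(\beta+1)\Big(1+\frac1{1+\alpha s}\Big),
\]
and this ratio is strictly increasing. Take $a_1<a_2$, and replace $T$ by $T-t>0$ in the definition of $\hat\lambda_j$. The determinant in (\ref{det}) then equals
\[
\iint_{0<s<s'<T-t}\big[\lambda_1(s)\lambda_2(s')-\lambda_1(s')\lambda_2(s)\big]\big[\exp(2a_1s+2a_2s')-\exp(2a_1s'+2a_2s)\big]ds\,ds',
\]
which is positive. For $\epsilon=0$, the first two components of the trajectory from $x_0$ never vanish. Hence, for small $\epsilon\ne0$, the preceding argument gives the rank condition on the whole arc $0\le t\le t_0$. This property is open in the matrices and in $x_0$, which proves (ii).
\end{proof}

\begin{remark}\label{RemGap}
Extend $\lambda$ to a positive smooth function on $[-T,T]$. The problems in Theorem \ref{ThmLQ} then satisfy all the assumptions of \cite{pengwei}, and our solutions belong to their solution class. So Theorems 3 and 4 of the August 2023 version of that paper do not hold. The gap is in the proof of their Proposition 3. There $R$ is written as a quadratic expression whose coefficients are computed along one trajectory. This expression is then used, and differentiated, at states off that trajectory. For a non-quadratic $V$ the coefficients depend on the trajectory. Uniqueness for the Riccati equation is not affected.
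\end{remark}

\subsection{Local existence for smooth data}

Equations (\ref{W}) and (\ref{HJB}) determine the Taylor series of $V$ and $W_V$ at $t=T$. The vectors $c,\dot c,d$ at $(T,x_0)$ can therefore be computed from the data alone. They are rational functions of finitely many derivatives of the data at $(\tau,t,x)=(T,T,x_0)$.

\begin{theorem}\label{ThmExist}
Suppose that (H0)--(H1) hold and that the data satisfy the rank condition at $(T,x_0)$. Then there is a smooth function $V$ that satisfies (\ref{HJB}) in a neighborhood of $(T,x_0)$ in $[0,T]\times\R^n$. If $n\ge3$ and $2\le m\le n$, the rank condition at $(T,x_0)$ fails only when finitely many derivatives of the data at that point satisfy a nontrivial polynomial equation.
\end{theorem}

\begin{proof}
The assertion is local, so we cut off $b,\rho,\ell,g$ outside a ball about $x_0$. Put $V^0=g(T,\cdot)$ and $V^{j+1}=W_{V^j}^\Delta$. These functions are smooth and supported in a fixed ball in $x$. If $V-V'$ is divisible by $(T-t)^j$, then $W_V-W_{V'}$ is divisible by $(T-t)^{j+1}$, by (\ref{W}). So the Taylor series of $V^j$ at $t=T$ stabilize. Borel's lemma gives a regular $V_0$ with the limiting series. It has the correct terminal value, and $\theta_0=\cE(V_0)$ vanishes to infinite order at $t=T$.

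Adding a function of $(t,x)$ to $L$ adds the same function to $\cE(V)$, and leaves $u_V$ and $K$ unchanged. Hence $V_0$ is a smooth solution for the running cost $L-\theta_0$. It satisfies the rank condition near $(T,x_0)$.

Move the origin of time close to $T$, and let $x_1$ be the initial point of the trajectory that ends at $x_0$. Choose $\Upsilon=T$ near $x_1$ and $\Upsilon=-1$ outside a small ball. Then (H2) holds with $x_1$ in place of $x_0$, and $r=T-t$ near $(T,x_0)$. For small $\epsilon$, the function
\[
\theta=\vartheta\big((T-t,\,x-x_0)/\epsilon\big)\,\theta_0
\]
belongs to $\cF$. Since $\theta_0$ is flat at $t=T$, it tends to zero in every $C^j$ as $\epsilon\to0$. Theorem \ref{ThmCore}, with $u_*=\bar u$, gives a smooth solution $V$ for the running cost $L-\theta_0+\theta$. For the cost $L$ we then have $\cE(V)=\theta_0-\theta$, which is zero near $(T,x_0)$.

For the last assertion, one example suffices. Let $\mathbf e_i$ be the coordinate vectors, and take
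\[
B=(\mathbf e_1,\dots,\mathbf e_m),\quad b=x_1\mathbf e_3,\quad L=|u|^2,\quad g=(T-\tau)x_1+(T-\tau)^2x_2,
\]
where $x_1,x_2$ now denote coordinates. There is a solution affine in $x$, with $\nabla W_V=\nabla g$. At $t=T$ we find $c=\frac12\mathbf e_1$, $d=\mathbf e_2$ and $\dot c=-\mathbf e_2-\frac12\mathbf e_3$. These vectors are linearly independent.
\end{proof}

\section{Concluding remarks}\label{SecConclusion}

Where the rank condition holds, a finite horizon, Markov feedback and $C^\infty$ regularity together place no local restriction on the equilibrium outcome. The additional solutions can be taken arbitrarily close to the given one in any fixed $C^k$ norm, and they differ from it only on a compact set. Growth conditions and strict convexity therefore cannot restore uniqueness in the problems of Theorem \ref{ThmLQ}. Choosing the Riccati solution there requires a further selection principle.

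The results have definite limits. The folk theorem concerns nearby outcomes on $[0,t_0]$ and does not describe the whole equilibrium set. The existence theorem is local. It does not cover a common discount function for the running and terminal costs, because then $K$ vanishes at $t=T$. The rank condition always fails when $n\le2$ or $m=1$. By (\ref{cd}), it also fails for mixtures of two exponentials. We make no claim about uniqueness in these cases.

\begin{thebibliography}{99}
\bibitem[Bj\"ork et al.(2017)]{bkm} \textsc{Bj\"ork, T., M. Khapko, and A. Murgoci} (2017): ``On time-inconsistent stochastic control in continuous time,'' \emph{Finance and Stochastics}, 21, 331--360.
\bibitem[Cai et al.(2022)]{cai} \textsc{Cai, H., D. Chen, Y. Peng, and W. Wei} (2022): ``On the time-inconsistent deterministic linear-quadratic control,'' \emph{SIAM Journal on Control and Optimization}, 60, 968--991.
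\bibitem[De Lellis and Sz\'ekelyhidi(2013)]{dls} \textsc{De Lellis, C. and L. Sz\'ekelyhidi} (2013): ``Dissipative continuous Euler flows,'' \emph{Inventiones Mathematicae}, 193, 377--407.
\bibitem[Ekeland and Lazrak(2006)]{el} \textsc{Ekeland, I. and A. Lazrak} (2006): ``Being serious about non-commitment: subgame perfect equilibrium in continuous time,'' arXiv:math/0604264.
\bibitem[H\"ormander(1960)]{hormander} \textsc{H\"ormander, L.} (1960): ``Differential equations without solutions,'' \emph{Mathematische Annalen}, 140, 169--173.
\bibitem[Hu et al.(2017)]{hjz} \textsc{Hu, Y., H. Jin, and X. Y. Zhou} (2017): ``Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium,'' \emph{SIAM Journal on Control and Optimization}, 55, 1261--1279.
\bibitem[Joly et al.(1998)]{jmr} \textsc{Joly, J.-L., G. M\'etivier, and J. Rauch} (1998): ``Diffractive nonlinear geometric optics with rectification,'' \emph{Indiana University Mathematics Journal}, 47, 1167--1241.
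\bibitem[K\"all\'en(1978)]{kallen} \textsc{K\"all\'en, A.} (1978): ``Isometric embedding of a smooth compact manifold with a metric of low regularity,'' \emph{Arkiv f\"or Matematik}, 16, 29--50.
\bibitem[Karp(2007)]{karp} \textsc{Karp, L.} (2007): ``Non-constant discounting in continuous time,'' \emph{Journal of Economic Theory}, 132, 557--568.
\bibitem[Krusell and Smith(2003)]{ks} \textsc{Krusell, P. and A. Smith} (2003): ``Consumption-savings decisions with quasi-geometric discounting,'' \emph{Econometrica}, 71, 365--375.
\bibitem[Loewenstein and Prelec(1992)]{lp} \textsc{Loewenstein, G. and D. Prelec} (1992): ``Anomalies in intertemporal choice: evidence and an interpretation,'' \emph{Quarterly Journal of Economics}, 107, 573--597.
\bibitem[L\"u et al.(2026a)]{lmw1} \textsc{L\"u, Q., B. Ma, and H. Wang} (2026a): ``Global well-posedness of fully nonlinear equilibrium HJB equations,'' arXiv:2612.24784.
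\bibitem[L\"u et al.(2026b)]{lmw2} \textsc{L\"u, Q., B. Ma, and H. Wang} (2026b): ``Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations,'' arXiv:2612.35173.
\bibitem[M\'etivier(1993)]{metivier} \textsc{M\'etivier, G.} (1993): ``Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems,'' \emph{Inventiones Mathematicae}, 112, 217--222.
\bibitem[Nash(1954)]{nash54} \textsc{Nash, J.} (1954): ``$C^1$ isometric imbeddings,'' \emph{Annals of Mathematics}, 60, 383--396.
\bibitem[Nash(1956)]{nash56} \textsc{Nash, J.} (1956): ``The imbedding problem for Riemannian manifolds,'' \emph{Annals of Mathematics}, 63, 20--63.
\bibitem[Peng and Wei(2023)]{pengwei} \textsc{Peng, Y. and W. Wei} (2023): ``Solutions to equilibrium HJB equations for time-inconsistent deterministic linear quadratic control: characterization and uniqueness,'' arXiv preprint, August 2023.
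\bibitem[Seeley(1964)]{seeley} \textsc{Seeley, R. T.} (1964): ``Extension of $C^\infty$ functions defined in a half space,'' \emph{Proceedings of the American Mathematical Society}, 15, 625--626.
\bibitem[Strotz(1955)]{strotz} \textsc{Strotz, R.} (1955): ``Myopia and inconsistency in dynamic utility maximization,'' \emph{Review of Economic Studies}, 23, 165--180.
\bibitem[Yong(2012)]{yong} \textsc{Yong, J.} (2012): ``Time-inconsistent optimal control problems and the equilibrium HJB equation,'' \emph{Mathematical Control and Related Fields}, 2, 271--329.
\end{thebibliography}
\end{document}
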